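# Local Maxima and EM Limits in Probabilistic Canonical Correlation Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Bach and Jordan (2005) showed that canonical correlation analysis (CCA) gives the global maxima of the likelihood of a Gaussian latent variable model with two views. We prove that CCA also gives every local maximum, and the limit of the EM algorithm from almost every starting point. The only assumption is that the sample covariance matrix is invertible. In addition, we show that EM changes the smallest noise variance by at most a constant factor, and that the initial value of this variance determines the order of its linear rate of convergence. The guarantees fail with three views.

## 1 Introduction

The probabilistic interpretation of CCA (Browne, 1979, Bach and Jordan, 2005) describes the global maxima of a nonconcave likelihood; see Karakasis and Saad (2026) for a recent account. Latent variable models, however, are usually fitted by local methods, above all by EM (Dempster et al., 1977). Bach and Jordan assert without proof that EM always reaches a CCA solution. Some qualification is needed, because a saddle point is a fixed point of EM. In this paper, we extend their theorem from global maxima to all local maxima and to almost all limits of EM. The extension holds in every latent dimension and needs no assumption on the canonical correlations.

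The general theory of EM (Wu, 1983) does not give this result, because the noise covariance could become singular along the iterations. For factor analysis, Adachi (2013) proved that each iterate has positive noise variances, but these may still tend to zero. The closest global result that we know is due to Dagan et al. (2022). It concerns one scalar latent variable and scalar observations, with positive correlations and data drawn from the model. Our result concerns two views of any dimensions and arbitrary data. Its main ingredient is an inequality, special to two views, that keeps the iterates away from the boundary.

Section 2 recalls the theorem of Bach and Jordan. Our theorem is stated in Section 3 and proved in Section 4. Section 5 shows that it does not extend to three views.

## 2 Review: maximum likelihood and CCA

Let $x=(x_1,x_2)\in\mathbb R^{m_1}\times\mathbb R^{m_2}$, $m=m_1+m_2$, $p=\min\{m_1,m_2\}$ and $1\le d\le p$. The model is

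$$z\sim\mathcal N(0,I_d),\qquad x_i\mid z\sim\mathcal N(W_iz+\mu_i,\Psi_i),\qquad \Psi_i\succcurlyeq0,$$

with $x_1$ and $x_2$ independent given $z$. Throughout, the sample covariance matrix $S$, with blocks $S_{ij}$, is invertible.

Take a singular value decomposition (SVD) $K=S_{11}^{-1/2}S_{12}S_{22}^{-1/2}=V_1PV_2^\top$. The singular values $1>\rho_1\ge\dots\ge\rho_p\ge0$ are the canonical correlations. Let $V_{id}$ consist of the first $d$ columns of $V_i$, and put $U_{id}=S_{ii}^{-1/2}V_{id}$ and $P_d=\operatorname{diag}(\rho_1,\dots,\rho_d)$. We write $\|\cdot\|_2$ for the spectral norm, $\|\cdot\|$ for the Frobenius norm and $|A|$ for the determinant of a matrix $A$.

**Theorem 1 (Bach and Jordan, 2005)** *If the canonical correlations are distinct and nonzero, the likelihood is globally maximized when $\mu$ is the sample mean and*

$$W_i=S_{ii}U_{id}M_i,\qquad \Psi_i=S_{ii}-W_iW_i^\top,\qquad M_1M_2^\top=P_d,\qquad \|M_i\|_2\le1, \tag{1}$$

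*with $M_1,M_2\in\mathbb R^{d\times d}$, and only then.*

## 3 Local maxima and EM limits

### 3.1 Definitions

At any local maximum $\mu$ is the sample mean, so we center the data. Write $\theta=(W,\Psi)$, where $W$ stacks $W_1$ and $W_2$ and $\Psi=\operatorname{diag}(\Psi_1,\Psi_2)$ is symmetric. Maximizing the likelihood means minimizing

$$f(\theta)=\log|\Sigma|+\operatorname{tr}\Sigma^{-1}S,\qquad \Sigma=WW^\top+\Psi .$$

This function is analytic on the open set $\Omega=\{\theta:\Sigma\succ0\}$. We call $\theta$ *stationary* if $\nabla f(\theta)=0$. The parameter space is $\Theta=\{\theta\in\Omega:\Psi\succcurlyeq0\}$, and its interior is $\Theta_+=\{\theta:\Psi\succ0\}$. Let $\psi(\theta)$ be the smallest eigenvalue of $\Psi$.

Let $\operatorname{bd}$ be the operation that sets off-diagonal blocks to zero. One EM iteration $\theta\mapsto F(\theta)=(W^+,\Psi^+)$ is

$$\begin{aligned}
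\text{E-step:}&\quad B=W^\top\Sigma^{-1},\quad D=I-BW=(I+W^\top\Psi^{-1}W)^{-1},\\
\text{M-step:}&\quad \Gamma=D+BSB^\top,\quad W^+=SB^\top\Gamma^{-1},\quad \Psi^+=\operatorname{bd}(S-W^+\Gamma W^{+\top}).
\end{aligned}\tag{2}$$

These are the updates in Section 4.1 of Bach and Jordan (2005). For $\theta_0\in\Theta_+$, put $\theta_t=F^t(\theta_0)$ and $\psi_t=\psi(\theta_t)$. If $\theta_t\to\theta_\infty$, the *rate* is $r(\theta_0)=\limsup_t\|\theta_t-\theta_\infty\|^{1/t}$.

### 3.2 Main result

We call a point of the form (1), for some SVD of $K$, a *CCA solution*.

**Theorem 2** *Let $S$ be invertible and $1\le d\le p$. For every real $L$ there are constants $c,C>0$, depending only on $S$, $d$ and $L$, such that the following hold.*

*(a) The local minimizers of $f$ on $\Theta$, including those with singular $\Psi$, are exactly the CCA solutions. All of them attain the global minimum $f^*$. At every other stationary point in $\Theta$, the Hessian has a negative eigenvalue.*

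*(b) For every $\theta_0\in\Theta_+$ with $f(\theta_0)\le L$, the iterates converge to a stationary point $\theta_\infty\in\Theta_+$, and*

$$c\,\psi_0\le\psi_t\le C\,\psi_0\qquad\text{for all }t .$$

*(c) For every $\theta_0\in\Theta_+$ outside a relatively closed set of Lebesgue measure zero, $\theta_\infty$ is a CCA solution.*

*(d) If $\rho_d>0$, then $r(\theta_0)\le1-c\,\psi_0$ whenever $f(\theta_0)\le L$ and $\theta_\infty$ is a CCA solution. If $\rho_d>\rho_p$, then for almost every $\theta_0\in\Theta_+$ with $f(\theta_0)\le L$,*

$$1-C\,\psi_0\;\le\; r(\theta_0)\;\le\;1-c\,\psi_0 .$$

Part (a) contains Theorem 1. Linear convergence in (d) needs no gap between $\rho_d$ and $\rho_{d+1}$. Under the assumptions of Theorem 1, the two-sided bound holds for every $d<p$.

For any $L>f^*$, the value $\psi_0$ can be arbitrarily small: start near the solution with $M_1=I$ and $M_2=P_d$. EM is known to be slow in linear models with little noise (Petersen et al., 2005). Parts (b) and (d) show that here a small *initial* noise variance slows it down permanently.

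The constants in the theorem are not explicit, and we do not bound the time spent near saddle points. In (c) and (d), the measure is on the pair $(W,\Psi)$.

## 4 Proof of Theorem 2

The model and the updates are equivariant under invertible linear maps of each view. Such maps shift $f$ by a constant and change $\psi$ and norms by bounded factors. We may therefore assume that $S_{11}=I$, $S_{22}=I$ and $S_{12}=K$.

Fix $L$ and let $\Theta_L=\{\theta\in\Theta:f(\theta)\le L\}$. Since $S\succ0$, the bound on $f$ confines $\Sigma$ to a compact set of positive definite matrices. Both $WW^\top$ and $\Psi$ lie between $0$ and $\Sigma$, so $\Theta_L$ is compact. In particular, $f$ attains its minimum $f^*$ on $\Theta$. The constants $c,C$ below may change from line to line.

With $G=\Sigma^{-1}(S-\Sigma)\Sigma^{-1}$, the differential of $f$ is $-\operatorname{tr}(G\,d\Sigma)$, so that

$$\nabla f=-(2GW,\ \operatorname{bd}G).$$

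We write $g=\|\nabla f\|$.

The main difficulty lies on the boundary. For any $m_1\times d$ matrix $V$ with orthonormal columns, the point $W_1=V$, $W_2=K^\top V$, $\Psi_i=I-W_iW_i^\top$ is fixed by (2), with $D=0$. By Lemma 2 below, it is stationary only if the range of $V$ is invariant under $KK^\top$. We must show that EM never approaches such points.

### 4.1 Stationary points

Absence of spurious local optima is classical for reduced-rank least squares (Baldi and Hornik, 1989) and for probabilistic PCA (Tipping and Bishop, 1999). Lemmas 2 and 3 follow that pattern. Lemma 1 is the inequality that controls the boundary.

**Lemma 1** *On $\Theta_L$, we have $g\le C\big(\|GW\|+\|\Psi\operatorname{bd}G\|\big)$.*

**Proof** Write $A\approx A'$ if $\|A-A'\|$ is at most a constant times $\|GW\|+\|\Psi\operatorname{bd}G\|$. Put $X_i=W_i^\top G_{ii}W_i$ and $N_i=W_i^\top\Sigma_{ii}^{-1}W_i$. The terms in $G_{12}$ cancel in

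$$W_1^\top(GW)_1-(GW)_2^\top W_2=X_1-X_2,$$

so $X_1\approx X_2$. From $\Sigma_{ii}=W_iW_i^\top+\Psi_i$ we get

$$G_{ii}\approx\Sigma_{ii}^{-1}W_iW_i^\top G_{ii}. \tag{3}$$

Hence $X_i\approx N_iX_i$, and therefore $(2I-N_1-N_2)X_1\approx0$.

Under the model, $I-N_i=\operatorname{var}(z\mid x_i)\succcurlyeq0$. Suppose that some $a\ne0$ lies in the kernel of both matrices. Then $a^\top z$ equals, almost surely, both a nonzero linear function of $x_1$ and one of $x_2$. This contradicts $\Sigma\succ0$. Thus $2I-N_1-N_2\succ0$ on $\Theta$, and its inverse is bounded on $\Theta_L$.

It follows that $X_1\approx X_2\approx0$. Eq. (3) and its transpose now give $G_{ii}\approx\Sigma_{ii}^{-1}W_iX_iW_i^\top\Sigma_{ii}^{-1}\approx0$. ■

**Lemma 2** *Let $X=W_1W_2^\top$ and $R=K-X$. A point $\theta\in\Omega$ is stationary if and only if*

$$\Psi_i=I-W_iW_i^\top\quad(i=1,2),\qquad RW_2=0,\qquad R^\top W_1=0. \tag{4}$$

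*In that case $G=S-\Sigma$, the nonzero singular triples of $X$ and $R$ together form those of an SVD of $K$, and $f(\theta)=m+\log|I-X^\top X|$. In particular, $f$ has finitely many critical values.*

**Proof** Suppose that $GW=0$ and $\operatorname{bd}G=0$. Then $S-\Sigma=\Sigma G\Sigma=\Psi G\Psi$ has zero diagonal blocks, which gives the formula for $\Psi_i$. Also $G_{12}W_2=0$ and $W_1^\top G_{12}=0$. Hence $R=\Psi_1G_{12}\Psi_2=G_{12}$, and (4) follows.

Conversely, (4) gives $(S-\Sigma)W=0$ and $(S-\Sigma)\Sigma=S-\Sigma$. Thus $G=S-\Sigma$ and $\theta$ is stationary. Moreover $\operatorname{tr}\Sigma^{-1}(S-\Sigma)=\operatorname{tr}(S-\Sigma)=0$, which gives the value of $f$. The statement about the SVD follows from $X^\top R=0$ and $RX^\top=0$. ■

**Lemma 3** *If $\theta\in\Theta$ is stationary and is not a CCA solution, then $f$ has negative second derivative at $\theta$ along a smooth curve in $\Theta$.*

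**Proof** Let $\sigma=\|R\|_2$. If $\sigma>0$, let $(u,v)$ be a corresponding pair of unit singular vectors of $R$. By (4), $W_1^\top u=0$, $W_2^\top v=0$ and $\Psi_1u=u$.

*Case 1: $X$ has a singular value $\tau$ with $0<\tau<\sigma$.* Let $(u_0,v_0)$ be a singular pair for $\tau$. Let the block diagonal matrix $O_s$ rotate $u_0$ towards $u$, and $v_0$ towards $v$, by the angle $s$. The curve $\theta(s)=(O_sW,O_s\Psi O_s^\top)$ stays in $\Theta$ and preserves $|\Sigma|$ and $\operatorname{tr}\Sigma^{-1}$. In $(\Sigma^{-1})_{12}=-X(I-X^\top X)^{-1}$, only the term $-\tau(1-\tau^2)^{-1}u_0v_0^\top$ moves. Hence

$$f(\theta(s))=f(\theta)-\frac{2\tau(\sigma-\tau)}{1-\tau^2}\sin^2s .$$

*Case 2: $\sigma>0$ and $\operatorname{rank}X<d$.* One of the $W_i$ has a kernel, say $W_2a=0$ with $\|a\|=1$. Consider the curve in $\Omega$ given, for small $s$, by

$$W_1(s)=W_1+sua^\top,\qquad W_2(s)=W_2+s\varepsilon va^\top,\qquad \Psi_i(s)=I-W_i(s)W_i(s)^\top .$$

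The diagonal blocks of $\Sigma$ are constant, and $X(s)-X=s\varepsilon W_1av^\top+s^2\varepsilon uv^\top$. Since $G_{12}=R$, the change in $f$ is

$$-2\operatorname{tr}R^\top(X(s)-X)+O(\|X(s)-X\|^2)=-2\sigma\varepsilon s^2+O(\varepsilon^2s^2).$$

The second derivative is thus negative for small $\varepsilon>0$.

Now keep $W(s)$, hold $\Psi_2$ fixed, and replace $\Psi_1(s)$ by $(I-sW_1au^\top)\Psi_1(I-sW_1au^\top)^\top$. This curve lies in $\Theta$ and has the same velocity at $s=0$. Since $\theta$ is stationary, it gives the same second derivative.

If neither case holds, then either $R=0$, or $X$ has $d$ nonzero singular values, all at least $\sigma$. By Lemma 2, $X=V_{1d}P_dV_{2d}^\top$ for some SVD of $K$. If $\operatorname{rank}X=d$, then $W_i$ and $V_{id}$ have the same range. Otherwise $X=K$, and the singular vectors for the value zero can be chosen so that the range of $V_{id}$ contains that of $W_i$. In both situations $W_i=V_{id}M_i$ with $M_1M_2^\top=P_d$, and $\Psi_i\succcurlyeq0$ means $\|M_i\|_2\le1$. So $\theta$ would be a CCA solution. ■

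**Proof of (a)** Let $\theta$ be a local minimizer on $\Theta$. Varying $W$ gives $GW=0$. Replacing $\Psi_i$ by $(I+sA)\Psi_i(I+sA)^\top$, for arbitrary $A$, gives $\Psi_iG_{ii}=0$. By Lemma 1 with $L=f(\theta)$, the point is stationary. By Lemma 3, it is a CCA solution.

All CCA solutions satisfy (4) and have the value $m+\sum_{j\le d}\log(1-\rho_j^2)$. Since a global minimizer exists, this value is $f^*$. The statement about the Hessian follows from Lemma 3. ■

### 4.2 Convergence of the EM algorithm

**Lemma 4** *Let $\theta\in\Theta_+\cap\Theta_L$, $\theta^+=F(\theta)$, $\psi=\psi(\theta)$, $\psi^+=\psi(\theta^+)$ and $\delta=f(\theta)-f(\theta^+)$. Then $\theta^+\in\Theta_+\cap\Theta_L$, and*

$$\delta\ge c\,\psi g^2,\qquad \|\theta^+-\theta\|\le Cg,\qquad \big|\log(\psi^+/\psi)\big|\le C\psi g .$$

**Proof** Let $\mathbb E$ denote expectation when $x\sim\mathcal N(0,S)$ and $z\mid x\sim\mathcal N(Bx,D)$. This law is nondegenerate. The M-step regresses $x$ on $z$ and keeps the diagonal blocks of the residual covariance, so $\Psi^+\succ0$.

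Put $\epsilon=x-Wz$. Given $x$, the means of $z$ and $\epsilon$ are $W^\top\Sigma^{-1}x$ and $\Psi\Sigma^{-1}x$. If $x$ had covariance $\Sigma$, the pair $(z,\epsilon)$ would have covariance $\operatorname{diag}(I,\Psi)$. Therefore

$$\mathbb Ezz^\top=\Gamma=I+W^\top GW,\qquad \mathbb E\epsilon z^\top=\Psi GW,\qquad \mathbb E\epsilon\epsilon^\top=\Psi+\Psi G\Psi ,$$

and the update is

$$W^+=W+\Psi GW\Gamma^{-1},\qquad \Psi^+=\Psi+\Psi H\Psi,\qquad H=\operatorname{bd}(G-GW\Gamma^{-1}W^\top G). \tag{5}$$

Comparing $\Gamma=D+BSB^\top$ with $I=D+B\Sigma B^\top$ shows that $cI\preccurlyeq\Gamma\preccurlyeq CI$. Hence $\|H-\operatorname{bd}G\|\le C\|GW\|$ and $\|H\|\le Cg$. This proves the second inequality.

By the basic inequality of EM (Dempster et al., 1977), $\delta\ge Q(\theta)-Q(\theta^+)$, where

$$Q(W',\Psi')=\log|\Psi'|+\mathbb E\,(x-W'z)^\top\Psi'^{-1}(x-W'z).$$

With $Y=\Psi^{1/2}H\Psi^{1/2}$, so that $I+Y=\Psi^{-1/2}\Psi^+\Psi^{-1/2}$, this reads

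$$\delta\ \ge\ \operatorname{tr}Y-\log|I+Y|+\|\Psi^{1/2}GW\Gamma^{-1/2}\|^2 . \tag{6}$$

In particular $\theta^+\in\Theta_L$. Each eigenvalue $y$ of $Y$ satisfies $y-\log(1+y)\le\delta\le L-f^*$. Thus $c\le1+y\le C$, and $y-\log(1+y)\ge cy^2$. It follows that $\delta\ge c(\|Y\|^2+\psi\|GW\|^2)$. Since $\Psi H=\Psi^{1/2}Y\Psi^{-1/2}$, we obtain

$$\|GW\|+\|\Psi\operatorname{bd}G\|\le C\sqrt{\delta/\psi}.$$

Lemma 1 now gives the first inequality.

Finally, the identity $(I+Y)^{-1}=I-Y+Y(I+Y)^{-1}Y$ yields

$$(\Psi^+)^{-1}-\Psi^{-1}=-H+H\Psi^{1/2}(I+Y)^{-1}\Psi^{1/2}H .$$

The right side has norm at most $Cg$, because $g$ is bounded. Comparing largest eigenvalues gives $|\psi/\psi^+-1|\le C\psi g$. The bounds on $I+Y$ give $c\le\psi/\psi^+\le C$, and the third inequality follows. ■

Fix $\theta_0\in\Theta_+\cap\Theta_L$, and write $f_t,g_t,\delta_t$ for the values at $\theta_t$. We use the inequality of Łojasiewicz (1963): if $f$ is analytic near $\bar\theta$, there are $\alpha\in[1/2,1)$ and $C'$ with $|f(\theta)-f(\bar\theta)|^\alpha\le C'\|\nabla f(\theta)\|$ near $\bar\theta$. Its use to bound the length of a trajectory is standard (Absil et al., 2005). Here the decrease of $f$ carries the weight $\psi_t$, so it bounds only a weighted length. By Lemma 4, this weighted length is exactly what controls $\log\psi_t$.

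**Lemma 5** $\sum_t\psi_tg_t\le C$.

**Proof** Let $\Delta(s)$ be the distance from $s$ to the finite set of critical values. Near a stationary point the Łojasiewicz inequality applies, and near any other point $g$ is bounded below. By compactness there is one $\alpha\in[1/2,1)$ with $\Delta(f)^\alpha\le Cg$ on $\Theta_L$.

If $\delta_t=0$, then $g_t=0$. Otherwise put $h_t=\max\{\Delta(f_t),\delta_t\}$ and use the first inequality of Lemma 4. If $h_t=\Delta(f_t)$, then $\psi_tg_t\le C\delta_t/g_t\le C\delta_th_t^{-\alpha}$. If $h_t=\delta_t$, then $\psi_tg_t\le C\delta_t^{1/2}\le C\delta_th_t^{-\alpha}$, because $\psi_t$ and $\delta_t$ are bounded.

On $[f_{t+1},f_t]$ we have $\Delta\le2h_t$. Therefore

$$\sum_t\psi_tg_t\le C\sum_t\int_{f_{t+1}}^{f_t}\Delta(s)^{-\alpha}\,ds\le C\int_{f^*}^{L}\Delta(s)^{-\alpha}\,ds<\infty .$$

■

**Proof of (b)** Lemmas 4 and 5 give $\sum_t|\log(\psi_{t+1}/\psi_t)|\le C$, and hence the bounds on $\psi_t$. Then $\sum_t\|\theta_{t+1}-\theta_t\|\le C\sum_tg_t\le C/\psi_0$. So $\theta_t$ converges, $g_t\to0$, and $\psi(\theta_\infty)\ge c\psi_0>0$. ■

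### 4.3 Saddle points

By Lemma 4, the fixed points of $F$ in $\Theta_+$ are the stationary points. Define the positive definite operator $\mathcal P(\dot W,\dot\Psi)=(\tfrac12\Psi\dot W,\ \Psi\dot\Psi\Psi)$. Eq. (5) says that $F(\theta)=\theta-\mathcal P\nabla f+O(g^2)$. At a fixed point we thus recover the formula of Dempster et al. (1977) for the Jacobian:

$$F'=I-\mathcal P\,\nabla^2f . \tag{7}$$

The operator $\mathcal P\nabla^2f$ is similar to $\mathcal P^{1/2}(\nabla^2f)\mathcal P^{1/2}$. Its eigenvalues are therefore real and have the same signs as those of $\nabla^2f$.

The usual proof of saddle avoidance (Lee et al., 2019, Muşat and Boumal, 2025) requires preimages of null sets to be null. This can fail for $F$, whose image is parametrized by $(W^+,\Gamma)$ and is in general itself a null set. We therefore follow the posterior distributions in place of the parameters.

Let $\mathcal Q=\{(B,D):B\in\mathbb R^{d\times m},\,D\succ0\}$. The two lines of (2) define analytic maps $\mathcal E:\Theta_+\to\mathcal Q$ and $\mathcal M:\mathcal Q\to\Theta_+$, with $F=\mathcal M\circ\mathcal E$. Put $\Phi=\mathcal E\circ\mathcal M$ and $q_t=\mathcal E(\theta_t)$, so that $q_{t+1}=\Phi(q_t)$. If $F(\theta)=\theta$, the chain rule shows that $F'(\theta)$ and $\Phi'(\mathcal E(\theta))$ have the same nonzero eigenvalues, with multiplicities.

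**Lemma 6** *If $\mathcal Z\subset\mathcal Q$ is null, so is the set of $\theta_0$ such that $q_t\in\mathcal Z$ for some $t$.*

**Proof** We first show that $\Phi'$ is invertible somewhere. On the source, use the coordinates $\Gamma=D+BSB^\top$ and $W=SB^\top\Gamma^{-1}$. Their inverse is $B=\Gamma W^\top S^{-1}$, $D=\Gamma-BSB^\top$, so they cover a neighborhood of $(W,\Gamma)=(0,I)$. The M-step returns $W$ and $\Psi_i=I-W_i\Gamma W_i^\top$.

On the target, use the coordinates $A=B^\top D^{-1}$ and $Z=A^\top A+I-D^{-1}$. Then $\Phi$ is given by

$$A_i=(I-W_i\Gamma W_i^\top)^{-1}W_i,\qquad Z=A^\top(I-\Psi)A=\sum_{i=1}^2A_i^\top W_i\,\Gamma\,W_i^\top A_i .$$

Set $W=s\overline W$. The map $(\overline W,\Gamma)\mapsto(A/s,Z/s^4)$ extends analytically to $s=0$, where it equals

$$\Big(\overline W,\ \sum_i\overline W_i^\top\overline W_i\,\Gamma\,\overline W_i^\top\overline W_i\Big).$$

Take $\Gamma=I$ and $\overline W_i^\top\overline W_i=I$, which is possible since $d\le p$. There the Jacobian is block triangular, with diagonal blocks $I$ and $2I$. It remains invertible for small $s>0$.

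Thus $\Phi'$ is surjective at some point, and by the chain rule so is $\mathcal E'$. Both maps are analytic on convex open sets, so they are submersions outside closed null sets. By the local form of a submersion and Fubini's theorem, their preimages of null sets are null. The same then holds for each $\Phi^t\circ\mathcal E$. ■

The next lemma is a variant of the classical Lyapunov–Perron argument for stable manifolds. We state it in a form that serves for both (c) and (d).

**Lemma 7** *Let $\Phi$ be $C^2$ near $\bar q\in\mathbb R^N$, and let $\mathcal S\ni\bar q$ be a smooth manifold of fixed points, of dimension $k\ge0$. Let $\kappa>0$. Suppose that $A=\Phi'(\bar q)$ has no eigenvalue of modulus $\kappa$, and more than $k$ of larger modulus, counted with multiplicity. Then, for every sufficiently small open ball $\mathcal B$ around $\bar q$, the following set is null: the points $q$ whose orbit stays in $\mathcal B$ and satisfies $\|\Phi^t(q)-y\|=O(\kappa^t)$ for some $y\in\mathcal S\cap\mathcal B$.*

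**Proof** Let $\Pi_-$ and $\Pi_+$ be the spectral projections of $A$ for moduli below and above $\kappa$. For a sequence $e$, put $\|e\|_\kappa=\sup_t\kappa^{-t}\|e_t\|$. If $\|e\|_\kappa<\infty$ and $e_{t+1}=Ae_t+h_t$, then

$$e_t=A^t\Pi_-e_0+\sum_{s<t}A^{t-1-s}\Pi_-h_s-\sum_{s\ge t}A^{t-1-s}\Pi_+h_s ,$$

with negative powers taken on the range of $\Pi_+$. Summing geometric series gives $\|e\|_\kappa\le C_0(\|\Pi_-e_0\|+\|h\|_\kappa)$, where $C_0$ depends only on $A$ and $\kappa$.

Take $\mathcal B$ so small that, on the ball of three times its radius, $\Phi'$ is $C_1$-Lipschitz and $\|\Phi'-A\|_2\le1/(2C_0)$. Fix an integer $\ell$. Consider two pairs $(q,y)$ and $(\tilde q,\tilde y)$ as in the statement, for which $a_t=\Phi^t(q)-y$ and $\tilde a_t=\Phi^t(\tilde q)-\tilde y$ have $\kappa$-norm at most $\ell$. For $e=a-\tilde a$,

$$e_{t+1}=\big[\Phi(y+a_t)-\Phi(y+\tilde a_t)\big]+\big[\Phi(y+\tilde a_t)-\Phi(y)-\Phi(\tilde y+\tilde a_t)+\Phi(\tilde y)\big].$$

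Hence $\|h_t\|\le\|e_t\|/(2C_0)+C_1\|y-\tilde y\|\,\|\tilde a_t\|$, and so

$$\|e_0\|\le\|e\|_\kappa\le2C_0\big(\|\Pi_-e_0\|+C_1\ell\,\|y-\tilde y\|\big).$$

Thus $q=y+a_0$ is a Lipschitz function of $(y,\Pi_-a_0)$. This pair lies in a manifold of dimension $k+\operatorname{rank}\Pi_-<N$, so these points $q$ form a null set. Take the union over $\ell$. ■

**Proof of (c)** Let $\bar\theta\in\Theta_+$ be stationary but not a CCA solution. By (a) and (7), $\Phi'$ has an eigenvalue larger than one at $\bar q=\mathcal E(\bar\theta)$. Apply Lemma 7 with $\mathcal S=\{\bar q\}$ and $\kappa$ slightly larger than one. It gives a ball around $\bar q$ such that the points whose orbit stays in the ball form a null set.

Countably many of these balls cover all such $\bar q$. If $\theta_\infty$ is not a CCA solution, then $q_t$ eventually stays in one of them. By Lemma 6, this happens only for a null set of $\theta_0$.

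Choose $\eta>0$ such that $(f^*,f^*+\eta]$ contains no critical value. The limit is a CCA solution if and only if $f(\theta_t)<f^*+\eta$ for some $t$. This is an open condition on $\theta_0$. ■

### 4.4 Rate of convergence

The next lemma uses the link between CCA and reduced-rank regression (Anderson, 1951).

**Lemma 8** *Let $\rho_d>0$ and let $\bar\theta$ be a CCA solution. In a neighborhood of $\bar\theta$ in $\Omega$, the stationary points form a manifold $\mathcal N$ on which $f=f^*$, and $f-f^*=O(g^2)$. The Hessian at $\bar\theta$ is positive semidefinite, and its kernel is the tangent space of $\mathcal N$.*

**Proof** Rotate each view so that $K=P$ and, at $\bar\theta$, $W_1=\binom{M_1}{0}$. The matrix $M_1$ is invertible. Near $\bar\theta$, write

$$\Sigma_{11}^{-1}W_1=UM,\qquad U=\binom{I_d}{J},\qquad b=W_2M^\top,\qquad \Xi=\Sigma_{22}-\Sigma_{21}\Sigma_{11}^{-1}\Sigma_{12}.$$

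Put $\beta=(\Sigma_{11},b,\Xi)$. Then $(J,M,\beta)$ is an analytic chart, since we recover $W_1=\Sigma_{11}UM$ and $W_2=bM^{-\top}$, and then $\Sigma_{22}$ and $\Psi$. The model becomes

$$x_1\sim\mathcal N(0,\Sigma_{11}),\qquad x_2\mid x_1\sim\mathcal N(bU^\top x_1,\Xi),$$

so $f$ does not depend on $M$.

For fixed $J$ this is an ordinary Gaussian regression. Its unique minimizer $\beta(J)$ is given by $\Sigma_{11}=I$, $b=K^\top U(U^\top U)^{-1}$ and $\Xi=I-bU^\top K$, and the Hessian in $\beta$ is positive definite there. The minimum value is

$$\varphi(J)=m+\log|U^\top(I-KK^\top)U|-\log|U^\top U| .$$

By eigenvalue interlacing, $\varphi\ge f^*$. The point $\bar\theta$ has $J=0$ and $\beta=\beta(0)$. Index the rows of $J$ by $l=d+1,\dots,m_1$, and put $\rho_l=0$ for $l>p$. Then

$$\varphi(J)=f^*+\sum_{j\le d<l}\frac{\rho_j^2-\rho_l^2}{1-\rho_j^2}\,J_{lj}^2+O(\|J\|^4).$$

Let $\mathcal J$ be the kernel of this quadratic form. For $J\in\mathcal J$ we have $KK^\top U=UP_d^2$, and so $\varphi(J)=f^*$ exactly.

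Let $w$ consist of $\beta-\beta(J)$ and the component of $J$ orthogonal to $\mathcal J$. Complete $w$ to a chart by $M$ and the component of $J$ in $\mathcal J$, and put $\mathcal N=\{w=0\}$. On $\mathcal N$, the function $f$ takes its minimum value $f^*$, so its gradient vanishes. The Hessian in $w$ is positive definite at $\bar\theta$, so $f$ is uniformly strongly convex in $w$ nearby. All the claims follow. ■

**Lemma 9** *If $\rho_d>\rho_p$, there is $C_2$, depending only on $S$ and $d$, such that at every CCA solution $\bar\theta\in\Theta_+$ the Jacobian $F'$ has an eigenvalue in $[1-C_2\psi(\bar\theta),\,1)$.*

**Proof** Write $\psi=\psi(\bar\theta)$, which is less than one. Choose a view $i$ and a unit vector $e$ with $\Psi_ie=\psi e$. Let $u$ be the $p$th column of $V_i$. Since $\rho_p<\rho_d$, every CCA solution has $W_i^\top u=0$, and hence $\Psi_iu=u$. In particular $u\perp e$.

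Let $\xi$ be the direction that changes only $\Psi_i$, by $ue^\top+eu^\top$. Then $\mathcal P\xi=\psi\xi$. Points of $\mathcal N$ near $\bar\theta$ are CCA solutions by (a), so tangent vectors of $\mathcal N$ satisfy $\dot\Psi_iu=0$. By Lemma 8, $\xi$ is therefore orthogonal to the kernel of $\mathcal H=\nabla^2f(\bar\theta)$.

Write $\xi=\mathcal H^{1/2}\zeta$, with $\zeta$ in the range of $\mathcal H$. The smallest positive eigenvalue of $\mathcal P\mathcal H$ equals that of $\mathcal H^{1/2}\mathcal P\mathcal H^{1/2}$, which is at most

$$\frac{\langle\xi,\mathcal P\xi\rangle}{\|\zeta\|^2}\le\psi\,\|\mathcal H\|_2 .$$

The Hessian is bounded on the compact set of CCA solutions, and (7) concludes the proof. ■

**Proof of (d)** Take $\eta$ as in the proof of (c). By Lemma 8 and compactness, $f-f^*\le Cg^2$ on $\{\theta\in\Theta:f(\theta)\le f^*+\eta\}$. Once the iterates enter this set, Lemma 4 and (b) give

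$$f_{t+1}-f^*\le(1-c\psi_0)(f_t-f^*).$$

They also give $\|\theta_{t+1}-\theta_t\|\le C\sqrt{(f_t-f^*)/\psi_0}$. Hence $r(\theta_0)\le\sqrt{1-c\psi_0}$, which proves the upper bound.

Now let $\rho_d>\rho_p$, and let $\bar\theta\in\Theta_+$ be a CCA solution with $2C_2\psi(\bar\theta)<1$. The map $\mathcal E$ has the left inverse $\mathcal M$ on $\mathcal N$. So $\mathcal S=\mathcal E(\mathcal N)$ is a manifold of dimension $k=\dim\mathcal N$. It contains every fixed point of $\Phi$ near $\bar q=\mathcal E(\bar\theta)$, because $\mathcal M$ maps such points to stationary points near $\bar\theta$.

By (7) and Lemma 8, $\Phi'(\bar q)$ has the eigenvalue one with multiplicity $k$, and Lemma 9 supplies a further eigenvalue. Lemma 7 therefore applies with some

$$\kappa\in\big(1-2C_2\psi(\bar\theta),\ 1-C_2\psi(\bar\theta)\big).$$

Choose its ball so small that all fixed points in it belong to $\mathcal S$, and $\psi\circ\mathcal M\ge\psi(\bar\theta)/2$ on it. Countably many of these balls cover all such $\bar q$.

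Suppose that $\mathcal E(\theta_\infty)$ lies in one of these balls and that $r(\theta_0)$ is smaller than the corresponding $\kappa$. Since $\mathcal E$ is locally Lipschitz, some $q_t$ then lies in the null set of Lemma 7. By Lemma 6 and (c), almost every $\theta_0$ with $2C_2\psi(\theta_\infty)<1$ thus satisfies

$$r(\theta_0)\ge1-4C_2\,\psi(\theta_\infty).$$

The same inequality is trivial if $2C_2\psi(\theta_\infty)\ge1$. Finally, $\psi(\theta_\infty)\le C\psi_0$ by (b). ■

## 5 Three views

With three scalar views and $d=1$, the model is one-factor analysis. Boundary solutions and multiple modes are well known in factor analysis (Heywood, 1931, Rubin and Thayer, 1982). We verify here that an example of this classical kind violates each of (a), (b) and (c).

Let $S$ be a positive definite $3\times3$ correlation matrix whose entries $s_{12},s_{13},s_{23}$ are negative and distinct. Consider the point $\bar\theta$ given by

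$$W=(1,s_{12},s_{13})^\top,\qquad \Psi=\operatorname{diag}(0,\ 1-s_{12}^2,\ 1-s_{13}^2).$$

On the face $\Psi_1=0$, the model consists of the law of $x_1$ and separate regressions of $x_2$ and $x_3$ on $x_1$. So $\bar\theta$ is a strict local minimizer on that face, with value $3+\log(1-s_{12}^2)+\log(1-s_{13}^2)$. Moreover,

$$\frac{\partial f}{\partial\Psi_1}(\bar\theta)=-G_{11}=\frac{2s_{12}s_{13}(s_{12}s_{13}-s_{23})}{(1-s_{12}^2)(1-s_{13}^2)}>0 .$$

Hence $\bar\theta$ is a strict local minimizer on $\Theta$. Permuting the views gives three local minimizers with distinct values, so (a) fails.

The map (2), with $D=I-BW$, is continuous at $\bar\theta$ and fixes it. Take a closed ball around $\bar\theta$ on which $\partial f/\partial\Psi_1>0$ and in which $\bar\theta$ is the only minimizer over $\Theta$. For small $\varepsilon>0$, the points of $\Theta_+$ in this ball with $f<f(\bar\theta)+\varepsilon$ are close to $\bar\theta$, and they form a nonempty open set. By continuity and monotonicity, $F$ maps this set into itself. Choosing a minimizer that is not global shows that (c) fails.

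Finally, inequality (6) holds for any number of views. Its right side is continuous on $\Theta_+$ and vanishes only at stationary points, and the ball contains none. Since $\delta_t\to0$, the trapped iterates have no accumulation point in $\Theta_+$. Thus $\psi_t\to0$, and (b) fails as well.

## References

P.-A. Absil, R. Mahony, and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM Journal on Optimization*, 16:531–547, 2005.

K. Adachi. Factor analysis with EM algorithm never gives improper solutions when sample covariance and initial parameter matrices are proper. *Psychometrika*, 78:380–394, 2013.

T. W. Anderson. Estimating linear restrictions on regression coefficients for multivariate normal distributions. *Annals of Mathematical Statistics*, 22:327–351, 1951.

F. R. Bach and M. I. Jordan. A probabilistic interpretation of canonical correlation analysis. Technical Report 688, Department of Statistics, University of California, Berkeley, 2005.

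P. Baldi and K. Hornik. Neural networks and principal component analysis: learning from examples without local minima. *Neural Networks*, 2:53–58, 1989.

M. W. Browne. The maximum-likelihood solution in inter-battery factor analysis. *British Journal of Mathematical and Statistical Psychology*, 32:75–86, 1979.

Y. Dagan, C. Daskalakis, and A. V. Kandiros. EM's convergence in Gaussian latent tree models. In *Conference on Learning Theory*, 2022. arXiv:2211.11904.

A. P. Dempster, N. M. Laird, and D. B. Rubin. Maximum likelihood from incomplete data via the EM algorithm. *Journal of the Royal Statistical Society B*, 39:1–38, 1977.

H. B. Heywood. On finite sequences of real numbers. *Proceedings of the Royal Society A*, 134:486–501, 1931.

P. A. Karakasis and W. Saad. From common information to canonical correlation analysis and beyond: bridging information theory, signal processing, and machine learning. arXiv:2610.28978, 2026.

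J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht. First-order methods almost always avoid strict saddle points. *Mathematical Programming*, 176:311–337, 2019.

S. Łojasiewicz. Une propriété topologique des sous-ensembles analytiques réels. In *Les Équations aux Dérivées Partielles*, pages 87–89. CNRS, 1963.

A.-A. Muşat and N. Boumal. Gradient descent avoids strict saddles with a simple line-search method too. arXiv:2507.13804, 2025.

K. B. Petersen, O. Winther, and L. K. Hansen. On the slow convergence of EM and VBEM in low-noise linear models. *Neural Computation*, 17:1921–1926, 2005.

D. B. Rubin and D. T. Thayer. EM algorithms for ML factor analysis. *Psychometrika*, 47:69–76, 1982.

M. E. Tipping and C. M. Bishop. Probabilistic principal component analysis. *Journal of the Royal Statistical Society B*, 61:611–622, 1999.

C. F. J. Wu. On the convergence properties of the EM algorithm. *Annals of Statistics*, 11:95–103, 1983.
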